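# GLOBAL CONVERGENCE OF A REGULARIZING LEVENBERG-MARQUARDT SCHEME, AND IDENTIFIABILITY OF ROUGH AQUIFERS, FROM DISTRIBUTED TRANSIENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke's convergence theory for inverse groundwater filtration is local, needs a smooth diffusivity, and does not decide which solution is found. This paper takes up these restrictions for distributed transient data.

In the first part the $L^2$ misfit is weighted with a sufficiently fast decaying exponential in time. A constrained and damped Levenberg-Marquardt scheme is then a regularization method from every admissible initial guess, and it stops after $O(|\log\delta|)$ steps. The admissible set must be convex, bounded in $W^{1,p}$ with $p>N$, and contain a solution strictly within its bounds. Its size and contrast are arbitrary. Without the weight the misfit can have spurious local minima.

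The second part shows that one nonnegative solution starting from rest, as in a pumping test, determines every bounded measurable diffusivity away from the sources, in any dimension. An explicit formula recovers it from noisy $L^2$ data. At each point where the diffusivity has some positive order of smoothness in the mean, a conditional Hölder estimate holds, with a constant depending on the point.

**Key words.** Nonlinear ill-posed problems, Levenberg-Marquardt method, global convergence, parameter identification, discontinuous coefficients.

**AMS subject classifications.** 65J15, 65J20, 35R30

**1. Introduction.** Groundwater flow in an aquifer $\Omega\subset\mathbb R^N$, $N\ge2$, is commonly described by

$$u_t-\operatorname{div}(a\nabla u)=f\qquad\text{in }(0,T)\times\Omega , \tag{1.1}$$

with given initial and boundary data. The diffusivity $a$ belongs to

$$\mathcal D=\{a\in L^\infty(\Omega):\ \underline a\le a\le\overline a\},\qquad \underline a>0 .$$

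Let $F$ map $a$ to the head $u$. The inverse problem asks for $a^\dagger$, given data $u^\delta$ within $L^2$ distance $\delta$ of $F(a^\dagger)$.

Hanke [8] proved that the Levenberg-Marquardt iteration regularizes this problem if each step reduces the linearized residual by a fixed factor $\rho$. His proof rests on the inequality

$$\|F(b)-F(a)-F'(a)(b-a)\|\le C\,\|b-a\|_{W^{1,p}}\,\|F(b)-F(a)\|,\qquad p>N. \tag{1.2}$$

It needs $C\|a^\dagger-a_0\|<\rho$ for the initial guess $a_0$. It yields convergence to some solution, without an error bound. It also excludes discontinuous diffusivities such as the one in his numerical example. The later convergence rates [9] and cone conditions for parabolic problems [11] are local as well.

Two properties of the transient problem lead beyond this theory. The first concerns the *discounted* norm

$$\|w\|_\lambda^2=\int_0^Te^{-2\lambda t}\,\|w(t)\|^2_{L^2(\Omega)}\,dt , \tag{1.3}$$

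which is equivalent to the $L^2$ norm. Consider, as in [8], the Dirichlet problem on a $C^2$ domain, and let $\mathcal K\subset\mathcal D$ be bounded in $W^{1,p}(\Omega)$. It will be shown that, for $\lambda$ large enough depending on $\mathcal K$,

$$\langle F'(a)(b-a),\,F(b)-F(a)\rangle_\lambda\ \ge\ \frac{\underline a}{2\overline a}\,\|F(b)-F(a)\|_\lambda^2\qquad\text{for all }a,b\in\mathcal K. \tag{1.4}$$

No closeness of $a$ and $b$ is required. For convex $\mathcal K$ this gives global convergence of Hanke's scheme, provided that the steps are constrained to $\mathcal K$, a line search is added, and $\rho$ is close to one (Theorem 3.3).

The second property concerns nonnegative solutions which start from rest. Such a solution determines any $a\in\mathcal D$ in the source-free region, and the problem is regularizable there from $L^2$ data without any smoothness of $a$ (Theorem 4.1). If $a$ and its competitors have smoothness of some order $s>0$ at a point, the value at that point depends Hölder continuously on the data (Theorem 4.3). For a pumping test and $\mathcal K$ as above, the iteration therefore finds the true diffusivity with a pointwise Hölder rate, and no source condition is needed (Corollary 4.4).

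Inequalities like (1.4) are known as weak tangential cone conditions. They serve as hypotheses for gradient methods in Kindermann [13], and Kaltenbacher and Van Huynh [12] treat constrained gradient and Newton methods under related assumptions. Global methods have been obtained from other functionals, such as the equation error [1] or Carleman weighted residuals of the state [15], and for discretized problems from a global search [10]. The new point here is that (1.4) holds globally for the output least squares functional itself, with $L^2$ data. The proof adapts Sobolevskii's observation [23] that two elliptic operators form an acute angle.

Earlier identifiability results for (1.1) concern one space dimension [14], or $H^1$ coefficients and a determinant condition on the data [20]. Triki [24] and Lin and Lin [17] need only a final state, but assume at least $C^1$ coefficients with known boundary values. In [17] a large exponential rate also appears, as part of the boundary input. For the steady state, Bonito et al. [3] prove stability in certain classes $H^s$ with $s>1/2$ and raise the question of measurable coefficients. Closest in spirit to Theorem 4.1 are Varadhan's small time asymptotics [25] and the theorem of McLaughlin and Yoon [18] on waves starting from rest. Both require regular coefficients.

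**2. Monotonicity from an arbitrary initial guess.** Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and let $\mathcal K\subset\mathcal X$ be closed, convex and bounded. For data with noise level $\delta\ge0$ let $G=G^\delta:\mathcal K\to\mathcal Y$ be a residual, the main example being $G^\delta(a)=F(a)-u^\delta$. Assume that the solution set

$$\mathcal S=\{a\in\mathcal K: G^0(a)=0\}$$

is not empty, and that $\|G^\delta(a)\|\le\delta$ on $\mathcal S$.

For $a\in\mathcal K$ let $G'(a)$ be a linear map from the span of $\mathcal K-\mathcal K$ to $\mathcal Y$, such that $b\mapsto G'(a)(b-a)$ is continuous on $\mathcal K$. Suppose that there are constants $0<\kappa\le1\le C$, independent of $\delta$, with

$$-\langle G(a),G'(a)h\rangle\ \ge\ \kappa\|G(a)\|^2-C\|G(a)\|\,\|G(b)\| , \tag{2.1}$$

$$\|G'(a)h\|\ \le\ C\big(\|G(a)\|+\|G(b)\|\big), \tag{2.2}$$

$$\|G(a+\sigma h)-G(a)-\sigma G'(a)h\|\ \le\ C\sigma^2\big(\|G(a)\|+\|G'(a)h\|\big) \tag{2.3}$$

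for all $a,b\in\mathcal K$, $h=b-a$ and $0\le\sigma\le1$. Suppose further that $\delta_j\to0$, $a_j\to a$ and $b_j\rightharpoonup b$ in $\mathcal K$ imply

$$G^{\delta_j}(a_j)\to G^0(a),\qquad (G^{\delta_j})'(a_j)(b_j-a_j)\rightharpoonup (G^0)'(a)(b-a), \tag{2.4}$$

where the second limit is strong if $b_j=b$ for all $j$. The case $\delta_j=0$ is included.

Fix $\rho\in(0,1)$ and $\tau$ with

$$\theta:=\sqrt{1-\rho^2}\le\frac{\kappa}{5C},\qquad \tau\ge\frac{2C}{\kappa}, \tag{2.5}$$

and put $\sigma_*=(1-\rho)/(8C)$. Given $a_n\in\mathcal K$, let $h_n$ be the element of least norm in $\mathcal K-a_n$ which satisfies

$$\|G(a_n)+G'(a_n)h\|\le\rho\,\|G(a_n)\| . \tag{2.6}$$

Set $a_{n+1}=a_n+\sigma_nh_n$, where $\sigma_n$ is any number with

$$\sigma_*\le\sigma_n\le1,\qquad \|G(a_{n+1})\|\le\Big(1-\sigma_n\frac{1-\rho}{2}\Big)\|G(a_n)\| . \tag{2.7}$$

The iteration stops at the first index $n=n(\delta)$ for which

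$$\|G(a_n)\|\le\tau\delta . \tag{2.8}$$

Apart from the constraint and the step length this is the scheme of [8].

PROPOSITION 2.1. *Let $G(a_n)\neq0$, and let $b\in\mathcal K$ satisfy $\tau\|G(b)\|\le\|G(a_n)\|$. Then $h_n$ is well defined, gives equality in (2.6), and minimizes*

$$\|G(a_n)+G'(a_n)h\|^2+\alpha_n\|h\|^2\qquad\text{over }h\in\mathcal K-a_n$$

*for some $\alpha_n>0$. One of the step lengths $1,\frac12,\frac14,\dots$ satisfies (2.7). For every $\sigma_n$ satisfying (2.7),*

$$\|b-a_{n+1}\|^2\le\|b-a_n\|^2-\sigma_n\|h_n\|^2 . \tag{2.9}$$

*Proof.* Write $y=-G(a_n)$, $J=G'(a_n)$ and $e=b-a_n$. By (2.1), (2.2) and (2.5),

$$\langle y,Je\rangle\ge\frac\kappa2\|y\|^2,\qquad \|Je\|\le2C\|y\| . \tag{2.10}$$

Hence $\hat h=\kappa e/(8C^2)$, which belongs to $\mathcal K-a_n$, satisfies

$$\|y-J\hat h\|^2\le\Big(1-\frac{\kappa^2}{16C^2}\Big)\|y\|^2<\rho^2\|y\|^2 .$$

The feasible set in (2.6) is thus closed, convex and not empty, so $h=h_n$ exists and is unique. Since $\hat h$ is strictly feasible, the constraint has a Lagrange multiplier. The multiplier is positive because $0$ is not feasible. Its reciprocal is $\alpha_n$, and equality holds in (2.6).

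With $z=y-Jh$ the optimality condition reads

$$\alpha_n\langle h,k-h\rangle\ge\langle z,Jk-Jh\rangle\qquad\text{for all }k\in\mathcal K-a_n .$$

The choice $k=0$ gives $\langle z,Jh\rangle\ge0$. Since $\|y\|^2=\|z\|^2+2\langle z,Jh\rangle+\|Jh\|^2$ and $\|z\|=\rho\|y\|$, it follows that

$$\|Jh\|\le\theta\|y\|,\qquad \langle z,Jh\rangle\le\tfrac12\theta^2\|y\|^2 .$$

The choice $k=e$, together with (2.10) and (2.5), now gives

$$\alpha_n\langle h,e-h\rangle\ge\langle y,Je\rangle-\langle Jh,Je\rangle-\langle z,Jh\rangle\ge\Big(\frac\kappa2-2C\theta-\frac{\theta^2}2\Big)\|y\|^2\ge0 .$$

Therefore $\|e-\sigma h\|^2\le\|e\|^2-\sigma\|h\|^2$ for $0\le\sigma\le1$, which is (2.9).

Finally, convexity of the norm and (2.3) yield

$$\|G(a_n+\sigma h)\|\le\big(1-\sigma(1-\rho)+2C\sigma^2\big)\|y\| .$$

So (2.7) holds for all $\sigma\in[\sigma_*,2\sigma_*]$, and this interval contains a power of $\frac12$. □

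THEOREM 2.2. *For every $a_0\in\mathcal K$ the iteration is well defined, and*

$$\|G(a_n)\|\le q^n\|G(a_0)\|,\qquad q=1-\frac{(1-\rho)^2}{16C},\qquad n\le n(\delta).$$

*In particular, $n(\delta)=O(|\log\delta|)$. Up to the stopping index, the distance of $a_n$ from any $b\in\mathcal K$ with $\|G(b)\|\le\delta$ does not increase.*

*Proof.* As long as (2.8) fails, every such $b$ satisfies the hypothesis of Proposition 2.1. This includes the elements of $\mathcal S$. The assertions follow by induction from (2.7) and (2.9). □

For constrained iterations, monotonicity alone does not give convergence in norm. Call $a^\dagger\in\mathcal K$ *strictly admissible* if there is an $\varepsilon_0>0$ with

$$a^\dagger+\varepsilon_0(a^\dagger-b)\in\mathcal K\qquad\text{for all }b\in\mathcal K .$$

When $\mathcal K$ is defined by pointwise bounds and norm bounds, it suffices that $a^\dagger$ satisfies them with a positive margin. The set $\mathcal K$ need not have interior points in $\mathcal X$. The reflection used in the next proof is related to Bruck's argument for even functionals [5].

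THEOREM 2.3. *Assume that some $a^\dagger\in\mathcal S$ is strictly admissible, and let $a_0\in\mathcal K$ be arbitrary. For $\delta=0$ the iteration terminates at, or converges in $\mathcal X$ to, an element of $\mathcal S$. For noisy data, every sequence $\delta_j\to0$ has a subsequence along which the final iterates $a^{\delta_j}_{n(\delta_j)}$ converge in $\mathcal X$ to an element of $\mathcal S$.*

*Proof.* Let $\delta=0$, and assume that the iteration does not terminate. Put $e_n=a^\dagger-a_n$. For $0<\varepsilon\le\varepsilon_0$ the element $b=a^\dagger+\varepsilon e_l$ belongs to $\mathcal K$. By (2.3) and (2.2), both used at the point $a^\dagger$,

$$\|G(b)\|\le(1+C)\,\varepsilon\,\|G'(a^\dagger)e_l\|\le(1+C)C\varepsilon\,\|G(a_l)\| .$$

Fix $\varepsilon$ with $(1+C)C\varepsilon\tau\le1$. Since the residuals decrease, Proposition 2.1 applies to this $b$ for all $n<l$. Thus $(1+\varepsilon)\|e_l\|\le\|e_k+\varepsilon e_l\|$ for $k\le l$. After squaring, this becomes

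$$\varepsilon\,\|e_k-e_l\|^2\le(1+\varepsilon)\big(\|e_k\|^2-\|e_l\|^2\big).$$

As $\|e_n\|$ is nonincreasing, $\{a_n\}$ is a Cauchy sequence. Its limit belongs to $\mathcal S$ by Theorem 2.2 and (2.4).

Next it is shown that the step is stable. Let $\delta_j\to0$ and $\tilde a_j\to a$ with $G^0(a)\ne0$. Let $\tilde h_j$ and $h$ be the corresponding minimal elements in (2.6), and let $\hat h$ be strictly feasible for the limit problem. For $0<\epsilon\le1$ put $b=a+(1-\epsilon)h+\epsilon\hat h$. Then $b-a$ is strictly feasible, so by (2.4) $b-\tilde a_j$ is feasible for large $j$. Letting $\epsilon\to0$ gives $\limsup\|\tilde h_j\|\le\|h\|$. Again by (2.4), every weak cluster point of $\{\tilde h_j\}$ is feasible for the limit problem, and hence equals $h$. It follows that $\tilde h_j\to h$ in norm.

Now consider the iterates $a_n^{\delta_j}$. Pass to a diagonal subsequence along which each step length converges. By induction $a_n^{\delta_j}\to a_n$, where $\{a_n\}$ is a run of the scheme with exact data. Indeed, if $G^0(a_n)\neq0$ then $n<n(\delta_j)$ for large $j$, the steps converge, and (2.7) passes to the limit. Let $a^*\in\mathcal S$ be the last element or the limit of this run. By Theorem 2.2,

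$$\limsup_{j\to\infty}\|a^{\delta_j}_{n(\delta_j)}-a^*\|\le\|a_n-a^*\|$$

for every index $n$ of the run. This proves the second assertion. □

**3. The transient groundwater problem.** Let $\Omega$ be a bounded Lipschitz domain. Let $V$ consist of the functions in $H^1(\Omega)$ which vanish on the Dirichlet part of the boundary. For $h\in L^\infty(\Omega)$ define $A_h:H^1(\Omega)\to V'$ by

$$\langle A_hw,v\rangle=\int_\Omega h\,\nabla w\cdot\nabla v\,dx .$$

Fix $u_0\in L^2(\Omega)$, $f\in L^2(0,T;V')$, and Dirichlet data $\varphi\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;L^2(\Omega))$. For $a\in\mathcal D$, the head $u=F(a)$ is the weak solution of

$$u_t+A_au=f,\qquad u(0)=u_0,\qquad u-\varphi\in L^2(0,T;V).$$

The operator $L_a=\partial_t+A_a$ is an isomorphism from

$$W_0=\{w\in L^2(0,T;V):\ w_t\in L^2(0,T;V'),\ w(0)=0\}$$

onto $L^2(0,T;V')$, with bounds uniform in $a\in\mathcal D$. The derivative of $F$ is $F'(a)h=-L_a^{-1}A_hF(a)$. Subtracting the equations for $a$ and $b$ gives $L_b(F(b)-F(a))=-A_{b-a}F(a)$, and hence

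$$F'(a)(b-a)=E_{ab}\big(F(b)-F(a)\big),\qquad E_{ab}=L_a^{-1}L_b . \tag{3.1}$$

In what follows $\mathcal X$ is a Hilbert space continuously embedded in $L^2(\Omega)$. The set $\mathcal K\subset\mathcal D$ is closed, convex and bounded in $\mathcal X$, and $\mu=\underline a/\overline a$.

**3.1. Discounted least squares.** Two kinds of admissible sets will be considered.

(i) $\Omega$ has a $C^2$ boundary, $V=H_0^1(\Omega)$, and $\mathcal K$ is bounded in $W^{1,p}(\Omega)$ for some $N<p<\infty$.

(ii) The quotients $b/a$ with $a,b\in\mathcal K$ are bounded in $W^{1,\infty}(\Omega)$.

Case (i) contains the setting of [8], where $\mathcal X=H^2(\Omega)$ and $N\le3$. It also permits $\mathcal X=L^2(\Omega)$. Case (ii) needs no $H^2$ regularity. It allows corners, mixed boundary conditions, and a known discontinuous factor in the diffusivity.

LEMMA 3.1. *In either case the domain $\{v\in V:A_av\in L^2(\Omega)\}$ is the same for all $a\in\mathcal K$. There is a constant $M$ such that on this domain, with norms in $L^2(\Omega)$,*

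$$\Big\|A_bv-\frac ba\,A_av\Big\|\le\frac\mu4\|A_av\|+M\|\nabla v\|,\qquad a,b\in\mathcal K. \tag{3.2}$$

*Proof.* Let $m=b/a$. In case (ii) multiplication by $m$ preserves $V$, and for $\psi\in V$

$$\int b\nabla v\cdot\nabla\psi=\int a\nabla v\cdot\nabla(m\psi)-\int\psi\,a\nabla m\cdot\nabla v .$$

Thus $A_bv=mA_av-a\nabla m\cdot\nabla v$ whenever $A_av\in L^2(\Omega)$, and both assertions follow.

In case (i) the domain is $H^2(\Omega)\cap H^1_0(\Omega)$, and $\|v\|_{H^2}\le c\|A_av\|$ uniformly on $\mathcal K$, cf. [16] and [8, Sect. 3]. The same identity holds by the product rule. The inequalities of Hölder and Gagliardo-Nirenberg give

$$\|\nabla m\cdot\nabla v\|\le\|\nabla m\|_{L^p}\|\nabla v\|_{L^{2p/(p-2)}}\le c\,\|A_av\|^{N/p}\|\nabla v\|^{1-N/p}.$$

Since $N/p<1$, Young's inequality yields (3.2). □

THEOREM 3.2. *Assume (i) or (ii), and let $\lambda\ge\lambda_0:=M^2/(\mu\underline a)$. Then for all $a,b\in\mathcal K$ and $d\in W_0$,*

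$$\langle E_{ab}d,d\rangle_\lambda\ge\frac\mu2\|d\|_\lambda^2,\qquad \|E_{ab}d\|_\lambda\le\frac3\mu\|d\|_\lambda . \tag{3.3}$$

*In particular, (1.4) holds.*

*Proof.* Put $\tilde d=e^{-\lambda t}d$ and $\tilde w=e^{-\lambda t}E_{ab}d$, so that $(L_a+\lambda)\tilde w=(L_b+\lambda)\tilde d$. In this proof, norms and inner products are those of $L^2((0,T)\times\Omega)$. For $g$ in this space let $z$ solve the backward problem

$$-z_t+\lambda z+A_az=g,\qquad z(T)=0 .$$

By maximal regularity for selfadjoint operators [4, Thm. 3.6], the functions

$$P=-z_t+\lambda z,\qquad Q=A_az$$

are square integrable. By Lemma 3.1 so is $A_bz$. Integration by parts gives

$$\langle\tilde w,g\rangle=\langle\tilde d,\,P+A_bz\rangle . \tag{3.4}$$

The chain rule [4, Lemma 3.3] shows that

$$\langle P,A_bz\rangle=\lambda\int_0^T\!\!\int_\Omega b|\nabla z|^2+\frac12\int_\Omega b|\nabla z(0)|^2\ \ge\ \frac{M^2}{\mu}\|\nabla z\|^2 . \tag{3.5}$$

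The same lower bound holds for $\langle P,Q\rangle$. From (3.2) and $b/a\ge\mu$,

$$\langle Q,A_bz\rangle\ge\frac{3\mu}4\|Q\|^2-M\|Q\|\,\|\nabla z\|\ge\frac\mu2\|Q\|^2-\frac{M^2}\mu\|\nabla z\|^2 .$$

The negative term is compensated by (3.5). Since $g=P+Q$ and $\langle P,Q\rangle\ge0$,

$$\langle g,P+A_bz\rangle\ge\|P\|^2+\langle P,Q\rangle+\frac\mu2\|Q\|^2\ge\frac\mu2\|g\|^2 .$$

With $g=\tilde d$ in (3.4) this is the first inequality.

For general $g$, the sign of $\langle P,Q\rangle$ implies $\|P\|\le\|g\|$ and $\|Q\|\le\|g\|$. Moreover, $M^2\|\nabla z\|^2\le\langle P,Q\rangle\le\|g\|^2/4$. By (3.2),

$$\|P+A_bz\|\le\Big(1+\frac1\mu+\frac\mu4+\frac12\Big)\|g\|\le\frac3\mu\|g\| .$$

The second inequality follows from (3.4) by duality. □

THEOREM 3.3. *Assume (i) or (ii), and let $\lambda\ge\lambda_0$. Let $\mathcal Y$ be $L^2((0,T)\times\Omega)$ with the norm (1.3). Let $a^\dagger\in\mathcal K$, $\|u^\delta-F(a^\dagger)\|_\lambda\le\delta$, and $G^\delta(a)=F(a)-u^\delta$. Then (2.1)–(2.4) hold with $\kappa=\mu/2$ and $C=6/\mu$. Consequently:*

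(a) *Every stationary point $a$ of $\|F(\cdot)-u^\delta\|_\lambda^2$ on $\mathcal K$ satisfies $\|F(a)-u^\delta\|_\lambda\le12\,\delta/\mu^2$. For exact data it is a solution.*

(b) *From every $a_0\in\mathcal K$ the scheme (2.5)–(2.8) stops after $O(|\log\delta|)$ steps.*

(c) *If $a^\dagger$ is strictly admissible, then the distance in $\mathcal X$ of the final iterate from $\{a\in\mathcal K:F(a)=F(a^\dagger)\}$ tends to zero as $\delta\to0$.*

*Proof.* By density, $E_{ab}$ extends to an operator on $\mathcal Y$ which satisfies (3.3). Let $h=b-a$. By (3.1), $G'(a)h=E_{ab}(G(b)-G(a))$, and this gives (2.1) and (2.2).

Put $\tilde a=a+\sigma h$. By (3.1), $F(\tilde a)-F(a)=\sigma E_{\tilde aa}F'(a)h$. The relation $L_{\tilde a}-L_a=\sigma(L_b-L_a)$ means that $I-E_{\tilde aa}=\sigma(E_{\tilde ab}-E_{\tilde aa})$. Therefore

$$F(\tilde a)-F(a)-\sigma F'(a)h=-\sigma^2(E_{\tilde ab}-E_{\tilde aa})F'(a)h ,$$

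which proves (2.3).

For (2.4) let $a_j\to a$ and $b_j\rightharpoonup b$ in $\mathcal K$. By dominated convergence, $A_{a_j}w\to A_aw$ in $L^2(0,T;V')$ for each $w\in L^2(0,T;H^1(\Omega))$. Hence the solution operators of the forward and the backward problem converge strongly, and $F(a_j)\to F(a)$ in $L^2(0,T;H^1(\Omega))$. Since $b_j\to b$ weakly-$*$ in $L^\infty(\Omega)$,

$$(b_j-a_j)\nabla F(a_j)\rightharpoonup(b-a)\nabla F(a)\qquad\text{in }L^2 ,$$

and the convergence is strong if $b_j=b$. The strong assertion in (2.4) follows by applying $L_{a_j}^{-1}$. The weak one follows by testing with solutions of the backward problem.

At a stationary point, $\langle G(a),G'(a)(a^\dagger-a)\rangle\ge0$, so (a) follows from (2.1). Parts (b) and (c) are Theorems 2.2 and 2.3. □

Note that $\rho$, $\tau$ and the decay factor $q$ depend only on the contrast. The smoothness bound for $\mathcal K$ enters only through $\lambda_0$.

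*Remark.* If $\lambda_0T$ is small enough in terms of $\mu$, no discount is needed. Indeed,

$$|\langle v,w\rangle_0-\langle v,w\rangle_{\lambda_0}|\le2\lambda_0T\,\|v\|_0\|w\|_0 ,$$

so (3.3) then holds for $\lambda=0$ with the constants $\mu/4$ and $4/\mu$.

In general, however, part (a) is false for $\lambda=0$. Take homogeneous Dirichlet data with $F(1)\ne0$. Let $\mathcal K$ consist of

$$a_\sigma=1+\tfrac\sigma2\cos(kx_1),\qquad |\sigma|\le1 ,$$

and let $a^\dagger=a_1$. As $k\to\infty$, both $F(a_1)$ and $F(a_{-1})$ converge in $L^2$ to the head for the homogenized tensor $\operatorname{diag}(\sqrt3/2,1,\dots,1)$, cf. [2]. This limit differs from $F(1)$, since otherwise $\partial_1^2F(1)=0$ and hence $F(1)=0$. For large $k$ the misfit is therefore smaller at $\sigma=-1$ than at $\sigma=0$, so it has a local minimum in $[-1,0)$. This minimum is positive, because a head shared by two points of the segment is shared by all of them.

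**3.2. Measurable diffusivities.** Section 2 also applies to $\mathcal K=\mathcal D$ and $\mathcal X=L^2(\Omega)$, provided that the data are accurate in the energy norm. Let $u=F(a^\dagger)$ and assume that

$$\|u^\delta_t-u_t\|_{L^2(0,T;V')}+\overline a\,\|\nabla(u^\delta-u)\|_{L^2}\le\delta . \tag{3.6}$$

One can then use the familiar equation error, cf. [1],

$$G^\delta(a)=u_t^\delta+A_au^\delta-f\ \in\ \mathcal Y=L^2(0,T;V'). \tag{3.7}$$

It is affine in $a$, so (2.1)–(2.3) hold with $\kappa=C=1$. Condition (2.4) follows as above. Moreover, $G^0(a)=0$ if and only if $F(a)=u$. Theorems 2.2 and 2.3 thus give convergence in $L^2(\Omega)$ to the solution set, if $a^\dagger$ keeps a positive distance from $\underline a$ and $\overline a$. Whether this set contains anything besides $a^\dagger$ is the subject of the next section.

**4. Pumping tests.** The next two theorems are local. They use neither the boundary conditions nor the pumping rates.

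Let $\omega\subset\Omega$ be open and $a\in\mathcal D$. Call $u\in L^2(0,T;H^1(\omega))$ a *solution from rest* for $a$ if

$$\int_0^T\!\!\int_\omega\big(-u\zeta_t+a\nabla u\cdot\nabla\zeta\big)=0\qquad\text{for all }\zeta\in C_c^\infty([0,T)\times\omega).$$

Call it *positive* if $u\ge0$ and $u$ does not vanish identically on $(0,T)\times\omega'$ for any component $\omega'$ of $\omega$.

Extended by zero, a solution from rest solves the equation for $t<0$ as well. By Moser's theory [21] it is continuous on $[0,T]\times\omega$. If it is positive, then by Harnack's inequality each component $\omega'$ has a time $t_0<T$ such that $u>0$ in $(t_0,T)\times\omega'$.

A *pumping test* is problem (1.1) with $u_0=0$, $\varphi=0$ and $0\ne f\ge0$, where $f$ is supported in a closed set $\Sigma\subset\overline\Omega$ of measure zero. The set $\Sigma$ represents the well screens, and $u$ is the drawdown. By the maximum principle $u$ is nonnegative, and after any time $t_0$ it dominates the source-free solution with initial value $u(t_0)$. The latter is strictly positive in $\Omega$ if $u(t_0)\ne0$. Hence $u$ is a positive solution from rest in $\omega=\Omega\setminus\Sigma$.

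For a *filter* $\psi\in C^1[0,T]$ with $\psi(T)=0$ put

$$v_\psi=\int_0^T\psi\,u\,dt,\qquad g_\psi=-\int_0^T\psi'\,u\,dt .$$

Both functions are continuous in $\omega$, and both can be computed stably from $L^2$ data. They satisfy

$$\operatorname{div}(a\nabla v_\psi)=g_\psi\qquad\text{in }\omega . \tag{4.1}$$

Fix $x\in\omega$ and write $B_r$ for the ball of radius $r$ around $x$. Let $(w)_r$ be the mean and $|w|_r$ the root mean square of $w$ over $B_r$. Choose $\eta\in C_c^\infty(\{|y|<1\})$ with $\eta\ge0$ and $\int\eta=1$, and set $\eta_r(y)=r^{-N}\eta((y-x)/r)$. If $\operatorname{div}(a\nabla v)=g$ in $B_r$, then

$$\Big|a(x)\int v\,\Delta\eta_r-\int g\,\eta_r\Big|=\Big|\int\big(a-a(x)\big)\nabla v\cdot\nabla\eta_r\Big|\le\frac cr\,|a-a(x)|_r\,|\nabla v|_r . \tag{4.2}$$

Neglecting the right-hand side amounts to treating the medium as locally homogeneous, a heuristic known from elastography [22]. Because of the factor $1/r$ it is not justified for a general fixed filter. The following two subsections construct filters for which it is.

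**4.1. Identifiability without smoothness.** Let $\psi_\lambda(t)=e^{-\lambda t}-e^{-\lambda T}$, where $\lambda$ is now a free parameter. Given $u^\delta$ and $0<\delta<1$, set

$$\lambda=\frac{|\log\delta|}T,\qquad r=\lambda^{-1/2},$$

and form $v^\delta$ and $g^\delta$ from $u^\delta$ with this filter. Define $\hat a^\delta(x)$ as the point of $[\underline a,\overline a]$ nearest to

$$\int g^\delta\,\eta_r\ \Big/\int v^\delta\,\Delta\eta_r . \tag{4.3}$$

If $B_r\not\subset\omega$ or the denominator vanishes, put $\hat a^\delta(x)=\underline a$.

THEOREM 4.1. *Let $a\in\mathcal D$, let $u$ be a positive solution from rest in $\omega$, and let $\|u^\delta-u\|_{L^2((0,T)\times\omega)}\le\delta$. Then $\hat a^\delta(x)\to a(x)$ as $\delta\to0$ at every Lebesgue point $x\in\omega$ of $a$, and $\hat a^\delta\to a$ in $L^2(\omega)$. In particular, $u$ determines $a$ almost everywhere in $\omega$.*

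*Proof.* Write $v$ and $g$ for the exact quantities with the filter $\psi_\lambda$. Then

$$g=\lambda v+\lambda e^{-\lambda T}\int_0^Tu\,dt .$$

Let $B\subset\omega$ be a closed ball around $x$. By continuity and positivity there is a $T'<T$ such that $\int_0^{T'}u\,dt$ has a positive lower bound on $B$. Also, $\int_0^Tu\,dt$ is bounded on $B$. So for some $c_0>0$ and all large $\lambda$,

$$v\ge c_0\,e^{-\lambda T'},\qquad \lambda v\le g\le2\lambda v\qquad\text{in }B . \tag{4.4}$$

By (4.1), $v$ is thus a positive solution of an elliptic equation whose zero order coefficient is bounded by $2/r^2$. Harnack's inequality [7, Thm. 8.20] gives $\sup_{B_{2r}}v\le c\inf_{B_{2r}}v$, with $c$ independent of $\lambda$. Together with Caccioppoli's inequality this yields

$$|\nabla v|_r+r\sup_{B_r}g\le c\sqrt\lambda\,v(x),\qquad \int g\,\eta_r\ge\frac{\lambda v(x)}c . \tag{4.5}$$

Inserting (4.5) in (4.2) one obtains

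$$\Big|\,a(x)\,\frac{\int v\,\Delta\eta_r}{\int g\,\eta_r}-1\Big|\le c\,|a-a(x)|_r .$$

Since $a$ is bounded, the right-hand side tends to zero at a Lebesgue point.

The noise changes each of the two integrals by at most

$$c\,\lambda^{1+N/4}\delta=c\,\lambda^{1+N/4}e^{-\lambda T}.$$

By (4.4) and (4.5) this is negligible compared with $\int g\,\eta_r$. Hence (4.3) tends to $a(x)$. Dominated convergence gives the limit in $L^2(\omega)$, and the choice $u^\delta=u$ gives uniqueness. □

**4.2. Hölder stability.** The resolution of (4.3) is only logarithmic in $\delta$, because the early signal is exponentially weak. A power rate requires a filter which does not depend on $\delta$. The idea is to choose it so that $x$ becomes a stagnation point of $v_\psi$, while $g_\psi(x)\neq0$. The early signal then serves only to prove that such a filter exists.

For $0<s\le1$ and $\Lambda>0$ let

$$\mathcal D_x(s,\Lambda)=\{a\in\mathcal D:\ |a-a(x)|_r\le\Lambda r^s\ \text{ whenever }B_r\subset\omega\}.$$

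Here $a(x)$ denotes the Lebesgue value. Such functions may be discontinuous arbitrarily close to $x$. If $a\in\mathcal D\cap H^s(\Omega)$ with $0<s<1$, then

$$\int_\Omega|a(y)-a(x)|^2\,|y-x|^{-N-2s}\,dy<\infty$$

for almost every $x$. At these points $a\in\mathcal D_x(s,\Lambda)$ for some $\Lambda$.

The following lemma is a pointwise version of Campanato's iteration, cf. [6].

LEMMA 4.2. *Let $a\in\mathcal D_x(s,\Lambda)$ and $0<\gamma<1$. There are $R_0>0$ and $c$ with the following property. If $R\le R_0$, $v\in H^1(B_R)$ and $\operatorname{div}(a\nabla v)=g\in L^\infty(B_R)$, then there is a vector $\xi(v)$ with $|\nabla v-\xi(v)|_r\to0$ as $r\to0$, and*

$$|\xi(v)|\le c\big(|\nabla v|_R+R\|g\|_\infty\big). \tag{4.6}$$

*If $\xi(v)=0$, then $|\nabla v|_r=O(r^\gamma)$.*

*Proof.* Put $\Psi(r)=|\nabla v|_r$ and $\Phi(r)=|\nabla v-(\nabla v)_r|_r$. By Meyers' theorem [19] there is an exponent $\bar p>2$, depending only on $N$ and $\mu$, such that the normalized $L^{\bar p}$ norm of $\nabla v$ on $B_{r/2}$ is at most $c(\Psi(r)+r\|g\|_\infty)$.

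Let $w$ be harmonic in $B_{r/2}$ with the boundary values of $v$. Test the equation with $v-w$, and use Hölder's inequality and the boundedness of $a$. With $\nu=s(\bar p-2)/\bar p$ and $r\le R\le1$ this gives

$$|\nabla(v-w)|_{r/2}\le c\big(|(a-a(x))\nabla v|_{r/2}+r\|g\|_\infty\big)\le c\big(r^\nu\Psi(r)+r\|g\|_\infty\big).$$

Interior estimates for harmonic functions and Dirichlet's principle give

$$|\nabla w-(\nabla w)_{\vartheta r}|_{\vartheta r}\le c_N\vartheta\,\Phi(r),\qquad 0<\vartheta\le\tfrac14 .$$

Fix $\vartheta$ with $c_N\vartheta\le\vartheta^\gamma/2$. Let $r_k=\vartheta^kR$, and write $\Phi_k=\Phi(r_k)$, $\Psi_k=\Psi(r_k)$ and $\xi_k=(\nabla v)_{r_k}$. Then

$$\Phi_{k+1}\le\tfrac12\vartheta^\gamma\Phi_k+c\big(r_k^\nu\Psi_k+r_k\|g\|_\infty\big), \tag{4.7}$$

while $|\xi_{k+1}-\xi_k|\le c\,\Phi_k$ and $\Psi_k\le\Phi_k+|\xi_k|$. Summation of (4.7) yields

$$\max_{k\le n}\Psi_k\le c\Big(\Psi_0+\sum_{k\le n}\Phi_k\Big)\le c'\big(\Psi_0+R\|g\|_\infty\big)+c'R^\nu\max_{k\le n}\Psi_k .$$

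For $R_0$ small the last term can be absorbed. Hence $\sum\Phi_k<\infty$, and the $\xi_k$ converge to a vector $\xi(v)$ which satisfies (4.6). Moreover, $|\nabla v-\xi(v)|_r\to0$.

If $\xi(v)=0$, then $\Psi_k\le c\sum_{j\ge k}\Phi_j$. Suppose that $\Psi_k=O(r_k^\beta)$ for some $\beta\ge0$, and let $\beta'=\min\{\beta+\nu,\gamma\}$. By (4.7), $\Phi_k=O(r_k^{\beta'})$, and so $\Psi_k=O(r_k^{\beta'})$. Starting from $\beta=0$, the exponent $\gamma$ is reached after finitely many repetitions. □

THEOREM 4.3. *Let $x\in\omega$, $0<s'<s\le1$ and $a\in\mathcal D_x(s,\Lambda)$. Let $u$ be a positive solution from rest for $a$. Then there is a constant $c$ such that*

$$|a(x)-b(x)|\le c\,\|u-\tilde u\|_{L^2((0,T)\times\omega)}^{\,s'/(s'+2+N/2)} \tag{4.8}$$

*for every $b\in\mathcal D_x(s,\Lambda)$ and every solution from rest $\tilde u$ for $b$. With the $L^\infty$ norm on the right, the exponent is $s'/(s'+2)$. The constant may depend on $x$, $a$ and $u$, but not on $b$ or $\tilde u$.*

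*Proof.* Apply Lemma 4.2 with $\gamma=1-s+s'$. The map $\psi\mapsto\xi(v_\psi)\in\mathbb R^N$ is linear. It will first be shown that some filter satisfies

$$\xi(v_\psi)=0,\qquad g_\psi(x)=1 . \tag{4.9}$$

If not, the linear functional $\psi\mapsto g_\psi(x)$ vanishes on the kernel of that map. Then there is a vector $\beta\in\mathbb R^N$ with $g_\psi(x)=\beta\cdot\xi(v_\psi)$ for all $\psi$. Take $\psi=\psi_\lambda$, and use (4.6) with $R=\lambda^{-1/2}$. By (4.4) and (4.5),

$$\lambda\,v_\psi(x)\le g_\psi(x)\le c\,|\beta|\sqrt\lambda\,v_\psi(x).$$

Since $v_\psi(x)>0$, this is impossible for large $\lambda$.

Fix a filter with (4.9). Let $v,g$ belong to $u$, and $\tilde v,\tilde g$ to $\tilde u$. By Lemma 4.2, $|\nabla v|_r\le cr^\gamma$ for small $r$. With $I_r=\int v\,\Delta\eta_r$, inequality (4.2) gives

$$\Big|a(x)I_r-\int g\,\eta_r\Big|\le c\,r^{s'} . \tag{4.10}$$

As $g$ is continuous and $g(x)=1$, it follows that $I_r\ge1/(2\overline a)$ for all $r$ below some $r_0\le1$.

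Put $\delta_r^2=\int_0^T|u-\tilde u|_{2r}^2\,dt$, so that $|v-\tilde v|_{2r}+|g-\tilde g|_{2r}\le c\,\delta_r$. Caccioppoli's inequality for $\tilde v$ and Poincaré's inequality for $v$ give

$$|\nabla\tilde v|_r\le c\big(r^{-1}|\tilde v-(v)_{2r}|_{2r}+r|\tilde g|_{2r}\big)\le c\big(r^\gamma+r^{-1}\delta_r\big).$$

Now use (4.2) for $b$, $\tilde v$ and $\tilde g$. Replacing $\tilde v,\tilde g$ by $v,g$ on its left-hand side costs at most $cr^{-2}\delta_r$. Thus

$$\Big|b(x)I_r-\int g\,\eta_r\Big|\le c\big(r^{s'}+r^{-2}\delta_r\big).$$

Together with (4.10) this shows that

$$|a(x)-b(x)|\le c\big(r^{s'}+r^{-2}\delta_r\big),\qquad 0<r\le r_0 .$$

Finally, $\delta_r\le cr^{-N/2}\|u-\tilde u\|_{L^2}$ and $\delta_r\le c\|u-\tilde u\|_{L^\infty}$. Choose $r$ so as to balance the two terms. If this value exceeds $r_0$, the assertion follows from the boundedness of $a$ and $b$. □

**4.3. Consequences for the iteration.** The two parts of the paper can now be combined.

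COROLLARY 4.4. *Let $F$ describe a pumping test, let $a^\dagger\in\mathcal K$ be strictly admissible, and let $a_0\in\mathcal K$ be arbitrary.*

(a) *Under the assumptions of Theorem 3.3, the scheme stops after $O(|\log\delta|)$ steps, and $a^\delta_{n(\delta)}\to a^\dagger$ in $\mathcal X$. In case (i), with $s=1-N/p$,*

$$|a^\delta_{n(\delta)}(x)-a^\dagger(x)|=O(\delta^\beta)\qquad\text{for every }x\in\Omega\setminus\Sigma\text{ and every }\beta<\frac{s}{s+2+N/2}.$$

(b) *Let $\mathcal K=\mathcal D$ and $\mathcal X=L^2(\Omega)$, and let the data satisfy (3.6). Then the scheme with the residual (3.7) stops after $O(|\log\delta|)$ steps, and $a^\delta_{n(\delta)}\to a^\dagger$ in $L^2(\Omega)$. No smoothness of $a^\dagger$ is required.*

*Proof.* If $F(b)=F(a^\dagger)$, then this function is a positive solution from rest in $\Omega\setminus\Sigma$ for both coefficients. By Theorem 4.1, $b=a^\dagger$. So $\mathcal S=\{a^\dagger\}$, and Theorems 2.2 and 2.3 give the step count and the convergence.

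In case (i), $\mathcal K$ is bounded in $C^s(\overline\Omega)$ by Morrey's embedding. By (2.8),

$$\|F(a^\delta_{n(\delta)})-F(a^\dagger)\|_{L^2}\le e^{\lambda T}(\tau+1)\,\delta .$$

The rate now follows from (4.8). □

**5. Conclusion.** For distributed transient data, the need for a good initial guess in [8] can be removed by an equivalent norm on the data space, together with a constraint and a line search. For a pumping test the solution is unique among all bounded measurable diffusivities, and it can be recovered from $L^2$ data.

The results have limits. The discount rate grows with the smoothness bound for $\mathcal K$, and the conditions (2.5) are restrictive for large contrasts. No numerical experiments have been made. The constant in (4.8) is not shown to be uniform in $x$, so Theorem 4.3 gives no rate in norm. For unknown discontinuities, the iteration has been analyzed only with data in the energy norm, while $L^2$ data are handled by (4.3). In particular, the theorems do not cover the steady state $L^2$ iteration used in the experiments of [8].
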